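\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{CONVERGENCE IN $L^1$ FOR ALL DENSITIES\\ OF A LINEAR ITERATIVE UNFOLDING METHOD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolding is the reconstruction of a probability distribution from its image under a known random smearing. L\'aszl\'o proved that a linear iteration of Landweber type solves this problem in $L^2$, provided that the unknown density is square-integrable and the response satisfies two integrability conditions. We show that, once the measured events are sorted into suitable bins chosen in advance, the same iteration with a finite volume measure converges in $L^1$ and almost everywhere for \emph{every} probability density. The response only needs to be weakly continuous, to vanish at infinity, and to determine the distribution. Versions for arbitrary measurable responses are proved as well. For responses generated by diffusions we determine exactly when the original iteration converges in $L^1$. We also prove that for convolution responses with rapidly decreasing Fourier transform no translation invariant preconditioning achieves this. The main argument shows that the orthogonal projections onto nested spaces of observables can be generated by a single non-negative binning. For the Gaussian response the binning is explicit and gives the optimal rate.
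\end{abstract}

\section{Introduction}

A detector records, in place of the quantity $x$ of interest, a random value $y$ with a known law $\rho(y|x)\dd y$. If $x$ has the probability density function (\emph{pdf}) $f$, then $y$ has the pdf $g=Af:=\int\rho(\cdot|x)f(x)\dd x$. Unfolding is the recovery of $f$ from $g$. The natural distance in this problem is that of $L^1$, since it controls the errors in the probabilities of all events at once.

L\'aszl\'o \cite{laszlo} studied the following normalized form of Landweber's iteration \cite{landweber}:
\begin{equation}\label{original}
\begin{gathered}
K_\rho:=\sup_x\iint\rho(y|z)\rho(y|x)\dd y\dd z,\\
f_0:=K_\rho^{-1}A^Tg,\qquad f_{N+1}:=f_N+\bigl(f_0-K_\rho^{-1}A^TAf_N\bigr).
\end{gathered}
\end{equation}
It is linear in $g$, so that measurement errors can be propagated exactly. The main theorem of \cite{laszlo} assumes that $\rho(\cdot|x)\in L^2$ for all $x$, that $K_\rho<\infty$, and that $f\in L^2$. It states that $f_N$ tends to $f-\mathcal Pf$ monotonically in $L^2$, and hence in the average over each compact set, where $\mathcal P$ is the orthogonal projection onto the kernel of $A$.

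Two preparatory steps are allowed in \cite{laszlo}. The response may be \emph{conditioned} by an additional convolution, and the Lebesgue measure may be replaced by another volume measure. If the latter is finite, $L^2$ convergence implies $L^1$ convergence. The unknown must still have a square-integrable density with respect to the chosen measure, however, and such pdfs form a meagre subset of all pdfs.

Earlier work beyond $L^2$ falls into three groups.
\begin{enumerate}[(i)]
\item For convolutions, the iteration converges for every $f\in L^1$ in the sense of tempered distributions \cite{laszlo06}. See \cite{gonzalez} for recent work on Schwartz kernels.
\item In Banach spaces, iterative methods are analysed under a resolvent or boundedness hypothesis on the iterated operator; see \cite{bakushinsky} and \cite[Theorem 17]{laszlo06}. In $L^1$ this hypothesis is the main difficulty. The dual sup-norm estimates in kernel regression can be destroyed by arbitrarily small perturbations of the kernel \cite{houli}.
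\item One may give up the fixed recursion and build a separate approximate inverse for each accuracy, as in the mollifier method \cite{louis}. The existence of such families is the subject of regularizability theory \cite{vinokurov,menikhes,ostrovskii}. Estimators that are $L^1$ consistent for all pdfs were constructed for deconvolution by Devroye \cite{devroye}, and for discrete observations by Devroye and Dytso \cite{dytso}.
\end{enumerate}
To our knowledge, no stationary linear iteration was known to converge in $L^1$ for all pdfs even for the Gaussian response.

We keep the iteration of \cite{laszlo}, and allow the conditioning to be a random assignment of the measured events to countably many bins. The results are the following.
\begin{enumerate}[(i)]
\item For every continuous identifiable response (Definition~\ref{deffolding}), one conditioning gives convergence in $L^1$ and almost everywhere for all pdfs, and weak convergence for all probability measures. None of the three hypotheses of \cite{laszlo} is needed, and the response need not have a density. Under the hypotheses of \cite{laszlo}, a conditioning gives the limit found there, and the convergence also holds almost everywhere (Theorem~\ref{main}).
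\item For diffusive responses, whose resolution may vary measurably with position, the unconditioned iteration \eqref{original} converges in $L^1$ for all pdfs if and only if a doubling condition holds (Theorem~\ref{criterion}).
\item Conditioning by convolutions cannot give the first result, and the continuity hypothesis cannot be omitted for any linear method (Theorems~\ref{noconv} and \ref{nolinear}).
\end{enumerate}

Section~\ref{setting} fixes the notions used. Section~\ref{conditioned} proves the main theorem and an error estimate. Section~\ref{unconditioned} treats the unconditioned iteration, and Section~\ref{limits} contains the impossibility results. Two examples are worked out in Section~\ref{examples}, and Section~\ref{conclusions} concludes.

\section{Folding operators and their conditioning}\label{setting}

Let $X\subset\R^d$ be a non-empty union of closed unit cubes of the integer lattice, for instance a box, a half-line or $\R^d$. Let $Y=\R^{d'}$. We write $M(X)$ for the finite signed measures with the variation norm, and $F(v):=\int v\dd F$. The symbols $C_c$ and $C_0$ denote the continuous functions that have compact support and that vanish at infinity, respectively. A pdf $f$ stands for the measure $F=f\dd x$. Positive constants $c,C$ may change from line to line.

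\begin{definition}\label{deffolding}
A \emph{folding measure} is a Borel kernel $Q(\cdot|x)$, $x\in X$, of non-negative measures on $Y$ of mass at most one. Its folding operator and the transpose are
\[
AF:=\int Q(\cdot|x)\dd F(x),\qquad (A^T\phi)(x):=\int\phi(y)\,Q(\mathrm dy|x).
\]
We call $Q$ \emph{continuous} if $A^TC_c(Y)\subset C_0(X)$, and \emph{identifiable} if $A$ is one-to-one on $M(X)$.
\end{definition}

\begin{definition}
A \emph{weight} is a continuous function $w:X\to(0,1]$. It defines the volume measure $\mu:=w\dd x$. A \emph{conditioning} is a countable family of Borel functions $c_j\ge0$ on $Y$ with $\sum_jc_j\le1$. The conditioned response and data are
\[
\sigma_j:=A^Tc_j,\qquad g_j:=(AF)(c_j)=F(\sigma_j).
\]
\end{definition}

Thus an event recorded at $y$ is put into bin $j$ with probability $c_j(y)$.

\begin{remark}
We collect some notation and standard facts.
\begin{enumerate}[(i)]
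\item The operator $F\mapsto F(v)v$ is denoted by $v\otimes v$. It acts on a function $u$ through the measure $u\mu$. If $V\subset L^2(\mu)$ has the finite orthonormal basis $(e_i)$, we put $P_V:=\sum_ie_i\otimes e_i$. This extends the orthogonal projection onto $V$ and does not depend on the basis.
\item Convolution by a probability measure $\eta$ on $\R^d$ is continuous. It is identifiable exactly when the zero set of $\hat\eta$ has empty interior, because Fourier transforms of finite measures are continuous.
\item Wiener's theorem \cite{rudin} states that $\eta\star L^1$ is dense in $L^1$ if $\eta\in L^1$ and $\hat\eta$ has no zeros.
\end{enumerate}
\end{remark}

\section{The conditioned linear iteration}\label{conditioned}

\subsection{The approximating sequence}

For the response $(\sigma_j)$ and the volume measure $\mu$, the iteration of \cite{laszlo} reads
\begin{equation}\label{iteration}
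\begin{aligned}
K&:=\sup_{x\in X}\sum_j\sigma_j(x)\,\mu(\sigma_j),\qquad f_0:=K^{-1}w\sum_jg_j\sigma_j,\\
f_{N+1}&:=f_N+\Bigl(f_0-K^{-1}w\sum_j\sigma_j\int\sigma_jf_N\dd x\Bigr).
\end{aligned}
\end{equation}
The conditioning is called \emph{admissible} if $0<K<\infty$. In that case $T:=K^{-1}\sum_j\sigma_j\otimes\sigma_j$ has a bounded, symmetric, non-negative kernel whose $\mu$-integral in either variable is at most one. Hence $T$ maps $M(X)$ into $L^1(\mu)\cap L^\infty$. As in \cite{laszlo}, the Riesz--Thorin theorem gives $0\le T\le I$ on $L^2(\mu)$. We have
\[
u_N:=f_N/w=\sum_{l=0}^N(I-T)^lTF,
\]
which equals $u-(I-T)^{N+1}u$ when $F=u\mu$.

\subsection{Construction of the conditioning}

The first lemma shows that the non-negativity of the bins places little restriction on the spectral subspaces of $T$. Let $\theta:Y\to(0,1]$ be a Borel function such that $\vartheta:=A^T\theta$ satisfies $0<\mu(\vartheta)<\infty$, and put
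\[
R_\theta:=\{A^T\phi:\ \phi\text{ is Borel and }\sup|\phi|/\theta<\infty\}\subset L^2(\mu).
\]

\begin{lemma}[Realization]\label{realization}
Let $V_1\subset V_2\subset\cdots$ be finite dimensional subspaces of $R_\theta$ with $\vartheta\in V_1$, and let $P_n:=P_{V_n}$. There is an admissible conditioning such that, for every absolutely continuous $F\in M(X)$,
\begin{equation}\label{average}
u_N=\sum_{n\ge1}p_{N,n}P_nF-(I-T)^{N+1}P_1F.
\end{equation}
Here $p_{N,n}\ge0$, $\sum_np_{N,n}=1$, and $p_{N,n}\to0$ as $N\to\infty$ for each $n$. Moreover $TV_1\subset V_1$, and $(I-T)^N\to0$ on $V_1$. If the $V_n$ are spanned by continuous functions $A^T\phi\in R_\theta$, then \eqref{average} holds at every point and for all $F\in M(X)$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $e_{n,i}=A^T\phi_{n,i}$, $1\le i\le m_n$, of $V_n$, consisting of continuous functions in the last case. Choose $M_n$ with $|\phi_{n,i}|\le M_n\theta$, and define the bins
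\[
c_{n,i}^\pm:=a_n(\theta\pm\phi_{n,i}/M_n),\qquad a_n:=2^{-n-1}/m_n.
\]
They are non-negative and add up to $\theta$. Hence $0<K\le\mu(\vartheta)$. The mixed terms of the two signs cancel in $T$, which leaves
\begin{equation}\label{structure}
T=T_0+\sum_{n\ge1}\epsilon_nP_n,\qquad \epsilon_n>0,\qquad T_0=P_1T_0P_1\ge0.
\end{equation}
Explicitly, $\epsilon_n=2a_n^2/(KM_n^2)$, and $T_0$ is a positive multiple of $\vartheta\otimes\vartheta$. Since $|P_nF|\le m_nM_n^2\|F\|\vartheta$, the series $\sum\epsilon_nP_nF$ converges absolutely in the supremum norm and in $L^2(\mu)$.

Put $\lambda_n:=\sum_{k\ge n}\epsilon_k$. The operator $T$ preserves $V_1$ and satisfies $\lambda_1I\le T\le I$ there. Thus $\lambda_1\le1$, and $(I-T)^N\to0$ on $V_1$. For $n\ge2$, it acts on $V_n\ominus V_{n-1}$ as multiplication by $\lambda_n$. Define the coefficients by
\begin{equation}\label{weights}
\sum_{n\le m}p_{N,n}=(1-\lambda_{m+1})^{N+1}\qquad(m\ge1).
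\end{equation}
They have the stated properties, and $p_{N,n}\le(N+1)\epsilon_n$ for $n\ge2$. So the series in \eqref{average} converges in the same two norms.

Formula \eqref{average} is immediate for $F=u\mu$ with $u\in V_1$ or $u\in V_n\ominus V_{n-1}$. It therefore holds for $u\in V_m$. For general $F$, both sides lie in the $L^2(\mu)$ closure of $\bigcup V_n$. Applying $P_m$ to either side replaces $F$ by $(P_mF)\mu$, because $P_m$ commutes with $T_0$ and with every $P_n$. Hence the two sides agree in $L^2(\mu)$. In the last case both are continuous, so they agree everywhere.
\end{proof}

The second lemma turns a sequence of projections into a nested one inside a prescribed dense subspace. It is an orthogonal version of a perturbation argument from the theory of finite dimensional decompositions \cite{jrz}. Let $E$ be a Banach space continuously embedded in $L^2(\mu)$. The inner product embeds $E$ continuously in $E^*$. For finite dimensional $V\subset E$ we regard $P_V$ as an operator $E^*\to E$, and write $\|\cdot\|_*$ for the norm of such operators.

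\begin{lemma}[Nesting]\label{nesting}
Let $R$ be a dense subspace of $E$. Let $W_k\subset E$ be finite dimensional subspaces with $P_{W_k}v\to v$ in $E$ for all $v\in E$. Let $V\subset R$ be finite dimensional and $\delta>0$. Then for every large $k$ there is a finite dimensional $V'$ with $V\subset V'\subset R$ and $\|P_{V'}-P_{W_k}\|_*<\delta$.
\end{lemma}

\begin{proof}
If $(v_i)$ is a basis of $V$ with Gram matrix $\Gamma$, then $P_VF=\sum_{i,j}(\Gamma^{-1})_{ij}F(v_j)v_i$. So a projection depends continuously, in $\|\cdot\|_*$, on a basis of its range. Choose $\delta'>0$ such that any vectors $v_i'$ with $\|v_i'-v_i\|_E<\delta'$ span a space $U$ with $\|P_U-P_V\|_*<\delta/2$.

For large $k$ we have $\|P_{W_k}v_i-v_i\|_E<\delta'$ for all $i$. Fix such a $k$. Moving a basis of $W_k$ slightly, we obtain $W\subset R$ with $\|P_W-P_{W_k}\|_*<\delta/2$ and $\|P_Wv_i-v_i\|_E<\delta'$. Put $U:=P_WV$. For $z\in W\ominus U$ and $v\in V$ we have $\langle z,v\rangle=\langle z,P_Wv\rangle=0$. Hence $V':=V\oplus(W\ominus U)$ is an orthogonal sum, and $P_{V'}=P_W+(P_V-P_U)$.
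\end{proof}

The spaces $W_k$ will consist of histograms with slightly blurred edges. For large $k$ choose $h_k\le1/k$, with $1/h_k$ an integer, such that $w(x)\le2w(z)$ whenever $x,z\in X\cap[-k-1,k+1]^d$ and $|x-z|_\infty\le2h_k$. Let $U_i$ be the cubes of the grid $h_k\mathbb Z^d$ contained in $X\cap[-k,k]^d$. For $0<r_k\le h_k/2$ and $B_x:=x+[-r_k,r_k]^d$, put
\[
\tau_i(x):=\frac{\mathrm{Volume}(U_i\cap B_x)}{\mathrm{Volume}(X\cap B_x)},\qquad
W_k:=\operatorname{span}\{\tau_i\},\qquad H_k:=\sum_i\frac{\tau_i\otimes\tau_i}{\mu(\tau_i)}.
\]

\begin{lemma}[Histograms]\label{histograms}
If the $r_k$ are small enough, the following hold.
\begin{enumerate}[(i)]
\item $H_k$ has a symmetric non-negative kernel and $H_k1\le1$. For $v\in C_c(X)$, $H_kv\to v$ uniformly, with supports in a fixed compact set. For locally integrable $v$, $H_kv\to v$ at every Lebesgue point.
\item $wH_k(f/w)\to f$ in $L^p(X)$ for $f\in L^p(X)$, $1\le p<\infty$, and uniformly for $f\in C_0(X)$. For $F\in M(X)$ and bounded continuous $\psi$, one has $\int\psi\,H_kF\dd\mu\to F(\psi)$.
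\item Let a space $E\supset C_c(X)$ as above be given, in which uniformly bounded families of continuous functions with a common compact support are bounded. Then $\|P_{W_k}-H_k\|_*\le2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\tau_i$ are continuous and non-negative. Their sum is at most one, and equals one for $|x|_\infty\le k-1$. As $r_k\to0$, they tend a.e.\ to $\chi_{U_i}$, so we may assume $\int\tau_i\dd x\ge h_k^d/2$. Then $\mu(\tau_i)\ge w(x)h_k^d/4$ for $x\in\operatorname{supp}\tau_i$. The kernel of $H_k$ therefore satisfies
\[
0\le\max(w(x),w(z))\,H_k(x,z)\le4h_k^{-d}\chi_{\{|x-z|_\infty\le2h_k\}},\qquad
\int H_k(x,z)\dd\mu(z)=\sum_i\tau_i(x).
\]
This proves (i). It also bounds $f\mapsto wH_k(f/w)$ on $L^p(X)$, $1\le p\le\infty$, uniformly in $k$. The norm convergence in (ii) follows by density of $C_c(X)$. The integral in (ii) equals $F(H_k\psi)$, which tends to $F(\psi)$ by dominated convergence.

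For (iii), fix $k$ and let $r_k\to0$. The Gram matrix of the $\tau_i$ and the matrix $\operatorname{diag}(\mu(\tau_i))$ both tend to the invertible matrix $\operatorname{diag}(\mu(U_i))$, while $\|\tau_i\|_E$ stays bounded. Thus $\|P_{W_k}-H_k\|_*\to0$.
\end{proof}

\subsection{The convergence theorem}

By the kernel of $A$ in $L^2(\mu)$ we mean the set of $u\in L^2(\mu)$ with $A(u_+\mu)=A(u_-\mu)$.

\begin{theorem}[Convergence]\label{main}
Let $Q$ be a folding measure and $w$ a weight. In each of the following cases there is an admissible conditioning, independent of the unknown distribution, for which the iteration \eqref{iteration} has the stated properties.
\begin{enumerate}[(i)]
\item Let $Q$ be continuous and identifiable, and let $w$ be integrable. Alternatively, let $Q$ be a convolution on $\R^d$ by a probability measure whose Fourier transform has no zeros, and let $w=1$. Then for every pdf $f$,
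\[
\lim_{N\to\infty}\|f-f_N\|_{L^1}=0,
\]
and $f_N\to f$ at every Lebesgue point of $f$. The convergence also holds in $L^p(X)$ if $f\in L^p(X)$, $1<p<\infty$, and uniformly if $f\in C_0(X)$. For every probability measure $F$ and bounded continuous $\psi$, one has $\int\psi f_N\dd x\to F(\psi)$.
\item Let $A$ be one-to-one on $L^1(X)$, and let $w$ be integrable. Let a Borel function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(t)/t\to\infty$ as $t\to\infty$ be given in advance. Then $f_N\to f$ in $L^1$ and a.e.\ for every pdf $f$ with $\int\Phi(f/w)\dd\mu<\infty$.
\item Let $A\mu$ be non-zero and $\sigma$-finite. Let $\mathcal P$ be the orthogonal projection onto the kernel of $A$ in $L^2(\mu)$. Then for every pdf $f$ with $u:=f/w\in L^2(\mu)$, one has $f_N/w\to u-\mathcal Pu$ monotonically in $L^2(\mu)$, and also a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases (i) and (ii) we shall find $\theta$ and a space $E$ as in Lemma~\ref{histograms}(iii) such that
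\begin{equation}\label{requirements}
\vartheta\in E,\qquad R:=R_\theta\cap E\text{ is dense in }E,\qquad H_kv\to v\text{ in }E\text{ for all }v\in E.
\end{equation}
Here $\mu(\vartheta)>0$ because $A$ is one-to-one. Given \eqref{requirements}, Lemma~\ref{histograms}(iii) shows that $P_{W_k}v\to v$ in $E$. Starting from $V_0=\R\vartheta$, Lemma~\ref{nesting} then yields nested spaces $V_n\subset R$ and indices $k_1<k_2<\cdots$ with
\begin{equation}\label{close}
\|P_n-H_{k_n}\|_*\le2^{1-n}.
\end{equation}
We use the conditioning that Lemma~\ref{realization} assigns to these spaces.

\emph{Case (i).} Take $E:=C_0(X)\cap L^1(\mu)$ with the sum of the two norms, and let $R$ consist of those functions $A^T\phi\in R_\theta$ which themselves belong to $E$. The $H_k$ are contractions of $E$ and converge to the identity on its dense subspace $C_c(X)$, hence on $E$.

We claim that $A^TC_c(Y)$ is a dense subspace of $E$. If $w$ is integrable, then $E=C_0(X)$ with an equivalent norm. A measure $F$ annihilating $A^TC_c(Y)$ has $AF=0$, so $F=0$, and the claim follows from the Hahn--Banach theorem. In the convolution case $A^T$ is a contraction of $E$. Let $\gamma$ be a centred Gaussian pdf. By Wiener's theorem $A^T(\gamma\star L^1)$ is dense in $L^1$. Convolution by $\gamma$ is bounded from $L^1$ to $E$ and commutes with $A^T$, so the closure of $A^TE$ in $E$ contains $\gamma\star L^1$. Letting the width of $\gamma$ tend to zero shows that this closure is $E$. The claim follows, since $C_c$ is dense in $E$.

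Choose $\chi_l\in C_c(Y)$ with values in $[0,1]$, equal to one on the ball of radius $l$. Then
\[
\theta:=\sum_{l\ge1}2^{-l}\bigl(1+\|A^T\chi_l\|_E\bigr)^{-1}\chi_l
\]
is continuous and positive, $\vartheta\in E$, and $R\supset A^TC_c(Y)$. This proves \eqref{requirements}.

Every $F\in M(X)$ defines a functional on $E$ of norm at most $\|F\|$. Since $w\le1$, \eqref{close} shows that $wP_nF-wH_{k_n}F$ tends to zero uniformly and in $L^1(X)$, hence in every $L^p(X)$. The functions $f$ and $f/w$ have the same Lebesgue points. By Lemma~\ref{histograms}, the sequence $wP_nF$ thus converges in each of the asserted senses. In \eqref{average} the last term tends to zero in a fixed finite dimensional subspace of $E$. The first term is an average of the $P_nF$ in which the weight of each fixed $n$ tends to zero. Hence $f_N=wu_N$ converges in the same senses.

\emph{Case (ii).} Put $\theta:=1$ and $\Psi(s):=e^s-1+\sup_{t\ge0}(st-\Phi(t))_+$ for $s\ge0$. This function is finite, convex and increasing, and $\Psi(0)=0$. Let $E$ be the closure of the bounded functions in the Orlicz space with norm
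\[
\|v\|_E:=\inf\Bigl\{a>0:\int\Psi(|v|/a)\dd\mu\le1\Bigr\}.
\]
It embeds in $L^2(\mu)$. Since $\mu$ is finite, uniformly bounded sequences that converge a.e.\ converge in $E$. In particular $H_kv\to v$ in $E$ for bounded $v$. By Jensen's inequality the $H_k$ are contractions of $E$, so this holds for all $v\in E$.

For the same reason, if $\ell\in E^*$, then $B\mapsto\ell(\chi_B)$ is an absolutely continuous finite measure, and it represents $\ell$ on bounded functions. If $\ell$ annihilates $R_\theta$, this measure is annihilated by $A$, so $\ell=0$. This proves \eqref{requirements}.

Let $u=f/w$ with $\int\Phi(u)\dd\mu<\infty$. The inequality $st\le\Psi(s)+\Phi(t)$ gives $u\mu\in E^*$. By \eqref{close}, $\sum_n\|P_nu-H_{k_n}u\|_{L^1(\mu)}<\infty$. Lemma~\ref{histograms} now gives $P_nu\to u$ in $L^1(\mu)$ and a.e., and \eqref{average} transfers both statements to $u_N$.

\emph{Case (iii).} We use the device behind the Marcinkiewicz--Menshov theorem on a.e.\ convergent subsequences of orthogonal series \cite{kashin}. Choose $0<\theta\le1$ with $\mu(\vartheta)=(A\mu)(\theta)<\infty$. A function $v\in L^2(\mu)$ is orthogonal to $R_\theta$ exactly when the finite measures $\theta A(v_+\mu)$ and $\theta A(v_-\mu)$ agree. Thus the kernel is the closed subspace $R_\theta^\perp$, and $P:=I-\mathcal P$ projects onto the closure of $R_\theta$.

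On $L^2(\mu)$ the $H_k$ are self-adjoint finite rank contractions tending strongly to $I$. Starting from $V_1=\R\vartheta$, we can therefore choose alternately $k_n>k_{n-1}$ and finite dimensional $V_{n+1}$ with $V_n\subset V_{n+1}\subset R_\theta$, so that
\[
\|(I-H_{k_n})P_n\|\le2^{-n},\qquad\|H_{k_n}(P-P_{n+1})\|\le2^{-n}
\]
in the operator norm of $L^2(\mu)$. In the identity
\[
H_{k_n}Pu-P_nu=H_{k_n}(P-P_{n+1})u+H_{k_n}(P_{n+1}-P_n)u-(I-H_{k_n})P_nu
\]
the norms of all three terms are square summable in $n$, the middle one by Bessel's inequality. So the left side tends to zero in $L^2(\mu)$ and a.e. Hence $P_nu\to Pu$ in both senses, and Lemma~\ref{realization} gives the same for $u_N$. Finally $T\mathcal P=0$, so $Pu-u_N=(I-T)^{N+1}Pu$, whose norm is non-increasing.
\end{proof}

\begin{remark}
Some comments on the scope of the theorem are in order.
\begin{enumerate}[(i)]
\item Identifiability is necessary for the last assertion of case (i), by linearity. For continuous responses and integrable weights the condition is therefore exact.
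\item Case (iii) applies to every integrable weight, unless almost all events are lost. It also applies with $w=1$ under the hypotheses of \cite{laszlo}, and then gives the limit found there. Indeed, $A\mu$ has the density $r(y)=\int\rho(y|z)\dd z$, and $K_\rho<\infty$ forces $\{r=\infty\}$ to be $A\mu$-null.
\item In case (i) the conditioning may be arbitrarily close to a prescribed finite binning by functions $b_1,\dots,b_m\in C_c(Y)$. Include the $A^Tb_i$ in $V_0$, and use the bins $(1-\varepsilon)b_i$ and $\varepsilon c^\pm_{n,i}$. Then $T$ still has the form \eqref{structure}, and the proof is unchanged. At most a fraction $\varepsilon$ of the events goes to the additional bins.
\item In case (i), \eqref{average} and \eqref{close} show that $f_N$ differs from the averaged histogram $w\sum_np_{N,n}H_{k_n}F$ of the \emph{true} distribution by at most
\[
\sum_n2^{1-n}p_{N,n}+\|(I-T)^{N+1}P_1\|_*,
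\]
both uniformly and in $L^1$. This bound tends to zero and is the same for all probability measures $F$.
\end{enumerate}
\end{remark}

\subsection{Statistical and systematic errors}

Suppose that $n$ independent events $y_1,\dots,y_n$ are observed, with a law $\tilde G$ satisfying $\|\tilde G-Af\|\le\delta$. Put $\tilde g_j:=n^{-1}\sum_lc_j(y_l)$, where lost events contribute zero. Let $\tilde f_N$ be the iterates computed from these data.

\begin{theorem}[Propagated error]
For an integrable weight and any admissible conditioning,
\[
\mathbb E\|\tilde f_N-f_N\|_{L^1}\le\sqrt{\mu(X)(N+1)/K}\;(n^{-1/2}+\delta).
\]
In particular, for a continuous identifiable response and the conditioning of Theorem~\ref{main}(i), one has $\mathbb E\|\tilde f_N-f\|_{L^1}\to0$ for every pdf $f$ whenever $N\to\infty$ and $N(n^{-1}+\delta^2)\to0$.
\end{theorem}

\begin{proof}
Define $\Sigma:L^2(\mu)\to\ell^2$ by $\Sigma u:=(\langle\sigma_j,u\rangle)_j$, so that $T=K^{-1}\Sigma^*\Sigma$. Let $q(t):=\sum_{l=0}^N(1-t)^l$. Then $(\tilde f_N-f_N)/w=K^{-1}q(T)\Sigma^*(\tilde g-g)$. The operator on the right has squared norm $K^{-1}\|Tq(T)^2\|\le(N+1)/K$. The vectors $(c_j(y))_j$ lie in the unit ball of $\ell^2$, whence $\mathbb E\|\tilde g-g\|_{\ell^2}\le n^{-1/2}+\delta$. The Cauchy--Schwarz inequality in $L^2(\mu)$ completes the proof.
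\end{proof}

\section{The unconditioned iteration}\label{unconditioned}

We now ask when \eqref{original} itself converges in $L^1$. Let $X=Y=\R^d$ and $L:=-\operatorname{div}(a\nabla)$, where $a(x)$ is a measurable real symmetric matrix with $cI\le a(x)\le CI$.

\begin{definition}
A response function with $0<K_\rho<\infty$ is \emph{diffusive} if, for some such $L$ and some probability measure $\pi$ on $(0,\infty)$,
\[
K_\rho^{-1}A^TA=\nu(L),\qquad\nu(s):=\int e^{-st}\dd\pi(t).
\]
\end{definition}

This includes smearing by any such diffusion run for an independent random positive time. It also includes every convolution by a pdf $\eta$ for which $|\hat\eta(\xi)|^2$ is a completely monotone function of $|\xi|^2$.

\begin{remark}\label{known}
Two known results will be used.
\begin{enumerate}[(i)]
\item For $\operatorname{Re}z>0$ the kernel of $e^{-zL}$ satisfies \cite[Chapter 3]{davies}
\[
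|p_z(x,y)|\le C(\operatorname{Re}z)^{-d/2}\exp\bigl(-c|x-y|^2\operatorname{Re}(1/z)\bigr).
\]
Its integral in $y$ is one for real $z$, and hence for all such $z$ by analyticity.
\item The indicator function of an ellipsoid is not a Fourier multiplier of $L^p(\R^d)$ if $d\ge2$ and $p\ne2$ \cite{fefferman}. Being discontinuous, it is not a multiplier of $L^1$ in any dimension.
\end{enumerate}
\end{remark}

\begin{theorem}[Convergence criterion]\label{criterion}
For a diffusive response and the iteration \eqref{original}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\inf_{s>0}\nu(2s)/\nu(s)>0$.
\item $f_N\to f$ in $L^1$ for every pdf $f$.
\end{enumerate}
If they hold, then $f_N\to f$ a.e.\ for every pdf, and in $L^p$ for every pdf in $L^p$, $1<p<\infty$. If they fail and $d\ge2$, then for each $p\in(1,\infty)\setminus\{2\}$ there is a pdf in $L^p$ for which $L^p$ convergence fails.
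\end{theorem}

\begin{proof}
We have $f_{N-1}=m_N(L)f$ with $m_N:=1-(1-\nu)^N$. Sufficiency is proved by reduction to Riesz means, as in \cite{trebels}, and necessity by rescaling, as in \cite{kst}.

\emph{Sufficiency.} Let $k:=d+5$ and $\beta(s):=(1-s)_+^{k-1}$. Extend $e^s\beta(s)$ from $s\ge0$ to a function $\gamma\in C_c^{d+3}(\R)$. Then $|\hat\gamma(\tau)|\le C(1+|\tau|)^{-d-3}$, and
\[
\beta(L/t)=\frac1{2\pi}\int\hat\gamma(\tau)\,e^{-(1-i\tau)L/t}\dd\tau.
\]
By Remark~\ref{known}(i), the kernel of this operator has integral one and is bounded by $Ct^{d/2}(1+\sqrt t\,|x-y|)^{-d-1}$. Hence for $f\in L^p$, $1\le p<\infty$, the family $\beta(L/t)f$ is bounded and tends to $f$ as $t\to\infty$, both in $L^p$ and at each Lebesgue point.

Put $v(t):=\nu(t/2)$. Differentiation under the integral defining $\nu$ gives
\[
t^j|\nu^{(j)}(t)|\le C_j\min\bigl(v(t),\,t|v'(t)|\bigr)\qquad(j\ge1).
\]
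In particular $t^jm_N^{(j)}(t)\to0$ as $t\to\infty$. Taylor's formula yields, for $s>0$,
\[
m_N(s)=\int_0^\infty\beta(s/t)\dd\Omega_N(t),\qquad
\mathrm d\Omega_N(t):=\frac{(-1)^k}{(k-1)!}\,t^{k-1}m_N^{(k)}(t)\dd t.
\]
By the chain rule, $|m_N^{(k)}|$ is at most a constant times a sum of terms $N^r(1-\nu)^{N-r}\prod_{i=1}^r|\nu^{(j_i)}|$, where $r\le\min(k,N)$, $j_i\ge1$ and $\sum j_i=k$. Assumption (i) says that $\nu\ge cv$. Therefore
\[
t^{k-1}|m_N^{(k)}(t)|\le C\sum_{r=1}^k(Nv)^{r-1}e^{-cNv}N|v'|\le Ce^{-cNv/2}N|v'|.
\]
Integration gives $|\Omega_N|((0,t_0))\le Ce^{-cNv(t_0)/2}$ for $0<t_0\le\infty$. So the $\Omega_N$ have uniformly bounded variation, and their variation on every bounded interval tends to zero. Their total mass is $m_N(0)=1$. The identity $m_N(L)f=\int\beta(L/t)f\dd\Omega_N(t)$ holds on $L^2$, since $0$ is not an eigenvalue of $L$, and it extends to $L^p$ by density. All the convergence assertions follow.

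\emph{Necessity.} Suppose that (i) fails. Since $\nu$ is continuous and positive, for each $j$ there is $s\ge j$ with $\nu(2s)\le j^{-2j}\nu(s)$. Splitting $[s,2s]$ into $j$ geometric steps, we find $s_j\ge j$ with $\nu(2^{1/j}s_j)\le j^{-2}\nu(s_j)$. Put $N_j:=\lceil j/\nu(s_j)\rceil$ and $\zeta_j(s):=m_{N_j}(s_js)$. These functions take values in $[0,1]$. They tend uniformly to one on $[0,1]$, and uniformly to zero on $[1+\delta,\infty)$ for each $\delta>0$.

Let $x_0$ be a Lebesgue point of $a$. A dilation about $x_0$ transforms $L/s_j$ into the operator $L_j$ with coefficients $a_j(x):=a(x_0+x/\sqrt{s_j})$. Let $L_0$ have the constant coefficients $a(x_0)$. For $h\in L^2$, subtract the weak equations for $(1+L_j)^{-1}h$ and $(1+L_0)^{-1}h$ and test with their difference. This gives
\[
\|(1+L_j)^{-1}h-(1+L_0)^{-1}h\|_2\le C\|(a_j-a(x_0))\nabla(1+L_0)^{-1}h\|_2.
\]
The right side tends to zero, since $a_j\to a(x_0)$ boundedly and locally in measure. Hence $\zeta(L_j)\to\zeta(L_0)$ strongly for every $\zeta\in C_0([0,\infty))$. Take $\zeta$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero beyond $1+\delta$. Then $|\zeta_j-\zeta|$ is bounded by $o(1)$ plus a continuous bump of height one supported in $[1-\delta,1+2\delta]$. As $1$ is not an eigenvalue of $L_0$, letting $j\to\infty$ and then $\delta\to0$ shows that $\zeta_j(L_j)\to\chi_{[0,1]}(L_0)$ strongly in $L^2$.

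Assume that $f_N\to f$ in $L^p$ for all pdfs in $L^p$, where $1\le p<\infty$. The uniform boundedness principle on $L^1\cap L^p$ gives $\|m_N(L)f\|_p\le C(\|f\|_p+\|f\|_1)$. After the dilation, this becomes
\[
\|\zeta_j(L_j)h\|_p\le C\bigl(\|h\|_p+s_j^{-d(1-1/p)/2}\|h\|_1\bigr)\qquad(h\in C_c).
\]
By Fatou's lemma, $\|\chi_{[0,1]}(L_0)h\|_p\le2C\|h\|_p$. This contradicts Remark~\ref{known}(ii) if $p=1$, or if $d\ge2$ and $p\ne2$.
\end{proof}

\begin{remark}
The Laplace response has $\nu(s)=(1+s)^{-2}$, and the gamma response of shape $\alpha>0$ has $\nu(s)=(1+s)^{-\alpha}$. For these, \eqref{original} recovers every pdf in $L^1$ and a.e., even when $\alpha\le1/2$ and the response is not square-integrable. The criterion fails for the Gaussian and Cauchy responses, where $\nu(s)=e^{-s}$ and $\nu(s)=e^{-2\sqrt s}$.
\end{remark}

\section{Necessity of the hypotheses}\label{limits}

The next theorem applies in particular to \eqref{original} after any conditioning by a convolution. Its proof adapts the test function that McGehee, Pigno and Smith \cite{mps} constructed for Littlewood's conjecture.

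\begin{theorem}[Translation invariant methods]\label{noconv}
Let $\eta$ be a pdf on $\R^d$. Suppose that, for some $\xi\ne0$, the sequence $\hat\eta(k\xi)$, $k\in\mathbb Z$, decreases faster than every power of $|k|$. Then for every $b\in M(\R^d)$ there is a bounded pdf $f$ such that, with $g=\eta\star f$, the iteration
\[
f_0:=b\star g,\qquad f_{N+1}:=f_N+b\star(g-\eta\star f_N)
\]
does not converge to $f$ in $L^1$.
\end{theorem}

\begin{proof}
Assume the contrary. Put $\kappa:=b\star\eta$ and $\kappa_N:=(\delta_0-\kappa)^{\star N}$, so that $f-f_{N-1}=\kappa_N\star f$. Since a Gaussian pdf is recovered, $\hat\kappa$ has no zeros. Uniform boundedness gives $\|\kappa_N\star h\|_1\le\Lambda(\|h\|_1+\|h\|_\infty)$ for some $\Lambda\ge1$. Apply this to the sum of $m$ translates of $h\in C_c$, move the translates apart, and let $m\to\infty$. The result is $\|\kappa_N\|\le\Lambda$.

Consequently $|1-\hat\kappa|\le1$, so $\operatorname{Re}\hat\kappa\ge0$. For $t>0$ the function
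\[
m_t:=\frac{t\hat\kappa}{1+t\hat\kappa}=1-\frac1{1+t}\sum_{N\ge0}\Bigl(\frac t{1+t}\Bigr)^N\hat\kappa_N
\]
is the Fourier transform of a measure of norm at most $1+\Lambda$. Map this measure to the circle by $x\mapsto\xi\cdot x$ modulo $2\pi$. It follows that $U_t(x):=\sum_km_t(k\xi)e^{ikx}$ satisfies $\|U_t\|_1\le1+\Lambda$, where norms now refer to the normalized measure on the circle.

Next we find $t$ for which $U_t$ is close to an idempotent. Let $\alpha_k:=|\hat\kappa(k\xi)|>0$, $S(t):=\{k:t\alpha_k\ge1\}$ and $D_t:=\sum_{k\in S(t)}e^{ikx}$. Since $|1+z|\ge\max(1,|z|)$ for $\operatorname{Re}z\ge0$,
\[
\|U_t-D_t\|_2^2\le e(t):=\sum_k\min\bigl(t\alpha_k,(t\alpha_k)^{-1}\bigr)^2.
\]
Fix an integer $r\ge1$, put $\beta:=16^{-r}$, and choose $t_0$ with $|S(t_0)|\ge1/\beta$. Integrating term by term and using $(2-\beta)^{-1}+(2+\beta)^{-1}\le4/3$, we obtain
\[
\int_{t_0}^\infty e(t)\frac{\mathrm dt}{t^{1+\beta}}\le\frac43\sum_k\min(t_0^{-1},\alpha_k)^\beta=\frac43\beta\int_{t_0}^\infty|S(t)|\frac{\mathrm dt}{t^{1+\beta}}<\infty.
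\]
Thus $e(t)\le\frac43\beta|S(t)|$ for some $t\ge t_0$. Fix this $t$, and put $l:=\lceil\beta|S(t)|\rceil\le2\beta|S(t)|$.

List $S(t)$ in increasing order, and cut from its beginning consecutive blocks $S_0,\dots,S_{r-1}$ with $|S_j|=16^jl$. This is possible because $16^rl/15\le|S(t)|$. Put $q_j:=|S_j|^{-1}\sum_{k\in S_j}e^{ikx}$. Let $h_j$ have real part $|q_j|$, real mean, and only non-positive frequencies. Then $\|h_j\|_2\le\sqrt2\,|S_j|^{-1/2}$. Define
\[
G:=\sum_{j=0}^{r-1}G_j,\qquad G_j:=q_j\exp\Bigl(-\sum_{j<i<r}h_i\Bigr).
\]
The inequality $s\le2(1-e^{-s})$ on $[0,1]$ and telescoping give $|G|\le2$. Also $\|G\|_2\le\sum_j|S_j|^{-1/2}\le\frac43l^{-1/2}$.

As $|e^{-z}-1|\le|z|$ for $\operatorname{Re}z\ge0$, we have $\|G_j-q_j\|_2\le\frac{\sqrt2}3|S_j|^{-1/2}$. The frequencies of $G_j-q_j$ do not exceed $\max S_j$, and $S(t)$ has at most $\frac{16}{15}|S_j|$ such elements. Hence $|\langle G_j-q_j,D_t\rangle|\le\frac{\sqrt2}3\sqrt{16/15}<\frac12$, while $\langle q_j,D_t\rangle=1$. Altogether,
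\[
r/2\le|\langle G,D_t\rangle|\le2\|U_t\|_1+\|G\|_2\|U_t-D_t\|_2\le2(1+\Lambda)+(4/3)^{3/2}.
\]
This is false for large $r$.
\end{proof}

Without continuity, the class of pdfs in Theorem~\ref{main}(ii) cannot be enlarged to all pdfs. This phenomenon is known from regularizability theory \cite{menikhes,ostrovskii}. We adapt the usual construction, which rests on a total non-norming subspace, to folding operators.

\begin{theorem}[Discontinuous responses]\label{nolinear}
There is a response function $\frac12\le\rho\le\frac32$ on $[0,1]^2$ such that $A$ is one-to-one on $L^1$, but no bounded linear operators $R_N$ on $L^1$ satisfy $R_NAf\to f$ in $L^1$ for all pdfs $f$.
\end{theorem}

\begin{proof}
Let $h_j$, $j\ge1$, be the Haar functions of mean zero, with values $0,\pm1$. Select indices $j(k,n)$, $k\ge1$, $n\ge0$, belonging to pairwise disjoint intervals. Put $v_{j(k,0)}:=k^{-1}h_{j(k,0)}+\sum_{n\ge1}h_{j(k,n)}$, and $v_j:=h_j$ for all other $j$. Define
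\[
\rho(y|x):=1+\sum_{j\ge1}2^{-j-1}v_j(x)h_j(y).
\]
If $Af=0$, then $f$ annihilates $1$ and all $v_j$, hence all $h_j$. So $f=0$.

For $z_{k,n}:=h_{j(k,n)}/\|h_{j(k,n)}\|_1$, orthogonality gives $Az_{k,n}\to kAz_{k,0}$ in $L^1$ as $n\to\infty$. If the $R_N$ existed, then $\Lambda:=\sup_N\|R_NA\|$ would be finite. Letting $n\to\infty$ would give $k\|R_NAz_{k,0}\|_1\le\Lambda$. Letting $N\to\infty$ would then give $k\le\Lambda$ for every $k$.
\end{proof}

\section{Examples}\label{examples}

\subsection{The Gaussian response}

Let $A$ be convolution by the standard Gaussian pdf $\eta$ on $\R$, and let $w=1$. By Theorem~\ref{noconv}, no conditioning by a convolution gives $L^1$ convergence for all pdfs. We write down a binning that does, using the deconvolved Meyer functions familiar from \cite{donoho,pensky}. Let $\omega_p(f,h):=\sup_{|z|\le h}\|f(\cdot+z)-f\|_p$.

Meyer's scaling function $\varphi$ \cite{meyer} is a real Schwartz function with spectrum in $[-4\pi/3,4\pi/3]$. For each $n$, the functions $\varphi_{n,k}:=2^{n/2}\varphi(2^n\cdot-k)$, $k\in\mathbb Z$, are orthonormal. Their closed spans $V_n$ are nested with dense union, and $V_1$ contains all $L^2$ functions with spectrum in $[-1,1]$. The kernel of the projection $P_n$ onto $V_n$ has integral one and is bounded by $C2^n(1+2^n|x-z|)^{-3}$. Hence $\|f-P_nf\|_p\le C\omega_p(f,2^{-n})$.

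The pdf $\theta(y):=2(y-\sin y)/(\pi y^3)$ is comparable to $(1+y^2)^{-1}$ and has $\hat\theta(\xi)=(1-|\xi|)_+^2$. Define $\phi_n$ by $\hat\phi_n(\xi):=e^{\xi^2/2}\hat\varphi_{n,0}(\xi)$. Estimating $\hat\phi_n$ and $\hat\phi_n''$ in $L^1$ gives $|\phi_n|\le M_n\theta$ with $M_n:=e^{C4^n}$. Put
\begin{equation}\label{gaussbins}
c_{n,k}^\pm(y):=\tfrac12\,4^{-n}\bigl(\theta\pm\phi_n/M_n\bigr)(y-k2^{-n})\qquad(n\ge1,\ k\in\mathbb Z).
\end{equation}

\begin{theorem}[Gaussian rate]
The conditioning \eqref{gaussbins} is admissible. For every pdf $f\in L^p$, $1\le p<\infty$, and every $N\ge2$,
\[
\|f-f_N\|_p\le C\omega_p\bigl(f,(\log N)^{-1/2}\bigr)+Ce^{-\sqrt N}\|f\|_p.
\]
On the pdfs with $\|f'\|_1\le3$, the resulting $L^1$ rate $(\log N)^{-1/2}$ is optimal among all iterations $f_0=Bg$, $f_{N+1}=f_N+B(g-Af_N)$, with $B$ bounded and linear on $L^1$, that recover every pdf in $L^1$.
\end{theorem}

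\begin{proof}
By Poisson summation $\sum_k\theta(y-k2^{-n})=2^n$, so the bins add up to one. Each has integral at most one, so $0<K\le1$. Poisson summation also shows that $\sum_k\vartheta(x-k2^{-n})\vartheta(z-k2^{-n})=2^n(\vartheta\star\vartheta)(x-z)$. Since $A^T\phi_n=\varphi_{n,0}$, we obtain \eqref{structure} with
\[
\epsilon_n=\frac{16^{-n}}{2KM_n^2}\ge e^{-C_14^n},
\]
where $T_0$ is convolution by a positive multiple $t_0$ of $\vartheta\star\vartheta$. Thus \eqref{average} and \eqref{weights} hold on $L^2$ by orthogonal decomposition, and on $L^p$ by density.

The last term of \eqref{average} is $((1-\lambda_1)I-T_0)^{N+1}P_1f$. From $T\le I$ we have $0\le\hat t_0\le1-\lambda_1$. By the spectral radius formula in $L^1(\R)$ with a unit adjoined, this term decays geometrically in operator norm on $L^p$. For large $N$, let $m$ be the largest integer with $e^{C_14^m}\le\sqrt N$. Then $2^{-m}\le C(\log N)^{-1/2}$ and $\sum_{n<m}p_{N,n}=(1-\lambda_m)^{N+1}\le e^{-\sqrt N}$. This gives the upper bound.

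For a competing iteration the powers of $I-BA$ are uniformly bounded, so $g\mapsto f_N$ has norm at most $CN$. For $\lambda\ge1$, the pdfs $f^\pm(x):=\eta(x)(1\pm\lambda^{-1}\sin\lambda x)$ lie in the stated class. They satisfy $\|f^+-f^-\|_1\ge c/\lambda$ and $\|A(f^+-f^-)\|_1\le2e^{-\lambda^2/4}$. With $\lambda=3\sqrt{\log N}$ and $N$ large, one of them is therefore recovered with an error of at least $c(\log N)^{-1/2}$.
\end{proof}

\subsection{The calorimeter response}

In the numerical example of \cite{laszlo}, $X=[0,\infty)$ and $\rho(\cdot|x)$ is Gaussian with mean $x$ and standard deviation $s(x)=a+\sqrt{bx}+cx$, where $a,b,c>0$. This response is not translation invariant. We check that Theorem~\ref{main}(i) applies to it. Continuity holds because $s$ is continuous and positive, and $|A^T\phi(x)|\le\|\phi\|_1/s(x)\to0$.

For identifiability, let $F\in M(X)$ with $AF=0$. Let $\Gamma(y,t)$ be the fundamental solution of $\partial_t-\partial_y^2$, extended by zero to $t\le0$, and put
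\[
u(y,t):=\int\Gamma\bigl(y-x,\;t+s(x)^2/2\bigr)\dd F(x).
\]
Then $u$ is locally integrable and $u(\cdot,0)=0$. The distribution $(\partial_t-\partial_y^2)u$ is the image of $F$ on the curve $x\mapsto(x,-s(x)^2/2)$.

Fix $t_0>0$. The points $x$ with $s(x)^2/2\le t_0+1$ form a bounded set. Using $\Gamma(y,t)\le C\min(|y|^{-1},t^{-1/2})$ for $t>0$, we see that $u$ is a bounded solution of the heat equation on $\{|y|>y_0\}\times(-t_0,1)$ when $y_0$ is large. A bounded solution in the exterior of a ball that vanishes at some time vanishes there at all earlier times \cite{ess}. Hence $u=0$ for $|y|>y_0$ and $-t_0<t\le0$. Off the curve, $u$ is real analytic in $y$, and each line $t=\mathrm{const}$ meets the curve at most once. As $t_0$ was arbitrary, $u=0$ a.e.\ for $t<0$. It follows that $F=0$.

\section{Concluding remarks}\label{conclusions}

For continuous identifiable responses, the square-integrability hypothesis of \cite{laszlo} can be removed, and the convergence strengthened to $L^1$ and almost everywhere convergence. The method remains a stationary iteration that is linear in the data. The change lies in the conditioning, which for responses such as the Gaussian cannot be a convolution. For diffusive responses, Theorem~\ref{criterion} decides exactly when no conditioning is needed.

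The general conditioning has infinitely many bins and is obtained from a sequence of finite dimensional approximation problems for the response. We have not bounded its cost or its rate of convergence outside the Gaussian case, and we have not tested it numerically. It would be useful to know for which other responses the conditioned iteration can attain the optimal rate.

\end{document}
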